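\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Pricing Bermudan options with many exercise dates: minimax rates for lower estimates under the boundary assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bias of lower estimates for a Bermudan option with $L$ exercise dates when the stopping rule is built from $M$ paths. The payoffs are known and bounded, and the state space is a convex body in $\mathbb{R}^d$. The transition densities are bounded and $\beta$-H\"older in the initial point, the marginal densities are bounded below, and Belomestny's boundary assumption holds with exponent $\alpha$, all with the same constants at every date. We determine the minimax bias, for the worst payoffs, jointly in $M$ and $L$, up to a power of $\log M$. For $\alpha\ge\beta/(\beta+d)$ it is
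\[
M^{-\beta(1+\alpha)/(2\beta+d)}+\min\{LM^{-(1+\alpha)/2},M^{-1/2}\},
\]
so the nonparametric term does not grow with $L$. For smaller $\alpha$ that term grows like a fractional power of $L$ and then saturates at a new rate. The known fixed-$L$ exponent is valid uniformly in $L$ exactly when $\beta/(\beta+d)\le\alpha\le d/(2\beta)$. An example shows that the upper bound can fail on a disconnected state space.
\end{abstract}

\section{Introduction}
The holder of a Bermudan option picks one of the dates $t_1<\dots<t_L$ and receives the discounted payoff $f_k(X_k)$ if the date picked is $t_k$. Here $X_k=X(t_k)$ is a Markov process in $\mathbb{R}^d$, started from a point $x_0$ at time $t_0<t_1$. The price is $V_0=\sup_\tau\E f_\tau(X_\tau)$, where $\tau$ runs over stopping times with values in $\{1,\dots,L\}$. It is given by the recursion
\[
C_L=0,\qquad V_k=\max(f_k,C_k),\qquad C_{k-1}(x)=\E[V_k(X_k)\mid X_{k-1}=x],
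\]
with $V_0=C_0(x_0)$. Regression methods \citep{Car,LS,TV} estimate the continuation values $C_k$ from $M$ simulated paths and turn the estimates into a stopping rule $\widehat\tau_M$. The mean payoff of this rule on new paths is a lower estimate of $V_0$.

\citet{Bel} explained why such estimates are so accurate. Suppose that $|C_k-f_k|(X_k)$ falls in $(0,\delta]$ with probability $O(\delta^\alpha)$. Then a regression error of order $\delta$ causes a bias of order only $\delta^{1+\alpha}$. For $\beta$-H\"older transition densities and a nondegenerate design, his bound on the bias is $M^{-\beta(1+\alpha)/(2\beta+d)}$ up to logarithms. The bound is a sum over the exercise dates, so it grows at least linearly in $L$. The lower bound in that paper concerns $L=2$.

The aim of this paper is to find out how far the dependence on $L$ can be improved. We keep the constants in the assumptions the same at all dates, and we work on a convex state space with bounded payoffs. In this setting we prove upper and lower bounds that agree up to a power of $\log M$, for all $M$ and $L$. If $\alpha\ge\beta/(\beta+d)$, the factor $L$ can be removed from the nonparametric term altogether. If $\alpha<\beta/(\beta+d)$, no rule can remove it, and the worst case over $L$ has a new exponent. For no $\alpha$ is the worst case over $L$ smaller in order than $M^{-1/2}$.

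The boundary assumption is a version of the margin condition of \citet{MT}. For a single decision the exponent above is that of \citet{AT}, who proved it optimal in classification when $\alpha\beta\le d$. Related conditions give fast rates in discounted control \citep{Far,HKU,WBG} and in the stopping of scalar diffusions \citep{CDS}. Dependence on the number of dates has mostly been studied without such a condition. The error recursions of \citet{Eg} have exponential constants, and \citet{BKS} obtain polynomial dependence on $L$ for a mesh method with known transition densities. Bounds with little or no dependence on the horizon are known for independent payoffs \citep{RZZ,JKMS} and for time-homogeneous finite decision processes \citep{LWY}. The closest of these is the result of \citet{JKMS}, that order $\delta^{-2}$ paths give accuracy $\delta$ for any number of independent payoffs. Like them, we use the fact that the value can increase only by a bounded amount over all dates. We know of no earlier result on the minimax rate jointly in $M$ and $L$ under the assumptions used here.

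The paper is organized as follows. Section~\ref{SA} lists the assumptions, and Section~\ref{SB} states the bounds. Section~\ref{SE} gives the example on a disconnected state space. The rule that attains the upper bound is described in Section~\ref{SR}. All proofs are in Section~\ref{SP}.

\section{Main results}
\subsection{Assumptions}\label{SA}
Let $\beta>0$, and let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. A function $g$ on $\A\subset\mathbb{R}^d$ belongs to $\Sigma(\beta,H)$ if it is $\lfloor\beta\rfloor$ times continuously differentiable and, for all $x,x'\in\A$, differs at $x'$ from its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x$ by at most $H\|x-x'\|^\beta$. We write $|S|$ for Lebesgue measure and put $g_k=C_k-f_k$.

The payoffs $f_k:\A\to[0,1]$ are measurable and known. The law of $X$ is unknown and satisfies the following conditions.
\begin{description}
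\item[(AX0)] The process takes values in a compact convex set $\A$ with $|\A|=1$.
\item[(AX1)] For $0\le k<L$, the step from $X_k$ to $X_{k+1}$ has a density $p_k(x,y)\le\lambda$, and $p_k(\cdot,y)\in\Sigma(\beta,H)$ for every $y$.
\item[(AX2)] For $1\le k\le L$, the density $\mu_k$ of $X_k$ is at least $1/\lambda$ on $\A$.
\item[(BA)] For $1\le k<L$ and $\delta>0$, $\P(0<|g_k(X_k)|\le\delta)\le B\delta^\alpha$.
\end{description}
These are the conditions of \citet{Bel} in the nondegenerate case ($\nu=0$ there), with two additions: $\A$ is convex, and the constants do not depend on the date. The normalization $|\A|=1$ is a matter of scale. Conditions (AX1) and (AX2) hold uniformly in $L$ for a time-homogeneous model with a smooth, strictly positive transition density, observed at a fixed spacing. The reflected diffusions in that paper are of this kind. The conditions do not cover the American limit, in which the spacing tends to zero.

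A \emph{rule} $\widehat\tau_M$ is a stopping time for a new path that may depend on the payoffs, on $M$ independent training paths, and on independent randomization. Its \emph{bias} is $V_0-\E f_{\widehat\tau_M}(X_{\widehat\tau_M})$, where the expectation covers all these sources of randomness. The minimax bias is
\[
\mathcal{R}(M,L)=\sup_{f_1,\dots,f_L}\ \inf_{\widehat\tau_M}\ \sup_{\P}\ \bigl\{V_0-\E f_{\widehat\tau_M}(X_{\widehat\tau_M})\bigr\}.
\]
The inner supremum is over the laws satisfying the four conditions, and the outer one is over payoffs for which such laws exist.

\subsection{Non-asymptotic bounds for the bias}\label{SB}
Put
\[
\kappa=\frac{\beta}{2\beta+d},\qquad \alpha_0=\frac{\kappa}{1-\kappa}=\frac{\beta}{\beta+d},
\]
and let $\Psi(M,L)=\Psi_1+\Psi_2$, where
\begin{align*}
\Psi_1&=\begin{cases}
M^{-\kappa(1+\alpha)},&\alpha\ge\alpha_0,\\
\min\bigl\{L^{\kappa-\alpha(1-\kappa)}M^{-\kappa(1+\alpha)},\ M^{-\kappa/(1-\alpha(1-\kappa))}\bigr\},&\alpha<\alpha_0,
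\end{cases}\\
\Psi_2&=\min\{LM^{-(1+\alpha)/2},\ M^{-1/2}\}.
\end{align*}

\begin{thm}\label{TU}
Let $\alpha>0$, and assume (AX0)--(AX2) and (BA). For all $M\ge2$ and $L\ge2$, the rule of Section~\ref{SR} has bias at most
\[
K(\log M)^{4+2\alpha}\,\Psi(M,L),
\]
where $K$ depends only on $\A,\alpha,\beta,B,H,\lambda$. The rule does not use $\alpha$ or $B$.
\end{thm}

No rule can do better, apart from the logarithm.

\begin{thm}\label{TL}
Let $\A$ satisfy (AX0), and let $\alpha,\beta,H>0$, $\lambda\ge2$ and $B\ge8^\alpha$. There is $c>0$, not depending on $M$ or $L$, such that
\[
\mathcal{R}(M,L)\ge c\,\Psi(M,L)\qquad\text{for all }M\ge1,\ L\ge2.
\]
\end{thm}

Taking the supremum over $L$ in both theorems gives the following.

\begin{cor}\label{CU}
Under the conditions of Theorem~\ref{TL}, $\sup_{L\ge2}\mathcal{R}(M,L)$ is of order $M^{-\kappa^*}$ up to a power of $\log M$, where
\[
\kappa^*=\begin{cases}
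\min\Bigl\{\dfrac12,\ \dfrac{\beta}{2\beta+d-\alpha(\beta+d)}\Bigr\},&\alpha<\dfrac{\beta}{\beta+d},\\[3mm]
\min\Bigl\{\dfrac12,\ \dfrac{\beta(1+\alpha)}{2\beta+d}\Bigr\},&\alpha\ge\dfrac{\beta}{\beta+d}.
\end{cases}
\]
In particular, $\kappa^*=\beta(1+\alpha)/(2\beta+d)$ if and only if $\beta/(\beta+d)\le\alpha\le d/(2\beta)$.
\end{cor}

\paragraph{Discussion}
First, consider $\alpha=1$, the value for a regular exercise boundary. The minimax bias is then $M^{-2\beta/(2\beta+d)}+\min\{L/M,M^{-1/2}\}$ up to logarithms. If $d\ge2\beta$, any number of dates costs no more than two dates, up to a power of $\log M$. No factor $\log L$ appears.

Second, the threshold $\alpha_0$ has a simple origin. The expected gains from early exercise sum to at most one. Suppose that they are spread evenly over $N$ dates. At each of these dates both the conditional variance and the H\"older constant of the regression problem are of order $1/N$. The regression error is therefore of order
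\begin{equation}\label{DN}
\Delta_N=N^{\kappa-1}M^{-\kappa}.
\end{equation}
The $N$ dates together cost $\min\{N\Delta_N^{1+\alpha},\Delta_N\}$, and $N\Delta_N^{1+\alpha}$ increases with $N$ exactly when $\alpha<\alpha_0$. The term $\Psi_2$ comes from an error of order $M^{-1/2}$ in the common level of the $C_k$, which affects all dates at once.

Finally, the payoffs in the proof of Theorem~\ref{TL} are step functions that depend on $M$ and $L$. A particular option may be easier.

\subsection{Example: a disconnected state space}\label{SE}
The upper bound rests on a mixing property, which we derive from (AX1), (AX2) and the connectedness of $\A$. \citet{Bel} allows any bounded state space. In that generality Theorem~\ref{TU} is false.

\begin{prop}\label{PD}
Replace (AX0) by $\A=[0,1]^d\cup([2,3]\times[0,1]^{d-1})$. Let $\alpha=1$, $\lambda\ge4$, $B\ge8$, and let $H$ be large enough in terms of $\beta$ and $d$. Then there is $c>0$ such that, for all $L>M\ge1$,
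\[
\mathcal{R}(M,L)\ge cM^{-\kappa'},\qquad \kappa'=\frac{\beta}{2\beta+d-\beta^2/(\beta+d)}.
\]
\end{prop}

For $d\ge\beta$ we have $\kappa'<\min\{1/2,2\kappa\}=\kappa^*$, so the loss is a power of $M$.

\subsection{Estimation algorithm}\label{SR}
We build stopping sets $S_k$ backwards in time. At each date we estimate the value of the rule already built for later dates, as in \citet{LS} and \citet{BKNS}. We use a look-ahead window, as in \citet{Eg}. Beyond the window the cash flow is replaced by one number, which is updated from the surviving paths in the manner of \citet{KM}. This keeps the variance small and does not pass smoothing bias on to earlier dates.

Let
\[
w=\lceil\log^2M\rceil,\qquad n=\lfloor M/(3w)\rfloor,\qquad \eps=\sqrt{w/n}.
\]
We assume that $M$ exceeds a constant $M_0$; for smaller $M$ any rule will do. Form $3w$ disjoint groups of $n$ paths. Date $k$ uses group number $k\bmod 3w$, and only the coordinates $k,\dots,\min(k+2w,L)$ of its paths. Put $S_L=\A$, $S_j=\emptyset$ for $j>L$, and $\widehat u_j=0$ for $j\ge L$. For $k=L-1,\dots,1$ carry out four steps.

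\begin{enumerate}
\item \emph{Responses.} Let $\tau_k=\min\{j>k:X_j\in S_j\}$, and define
\[
Y_k=\begin{cases}f_{\tau_k}(X_{\tau_k}),&\tau_k\le k+2w,\\ \widehat u_{k+w},&\tau_k>k+2w.\end{cases}
\]
Let $Y_k^{(1)},\dots,Y_k^{(n)}$ be its values on the $n$ paths, and let $\bar Y_k$ be their mean.

\item \emph{Level.} Let $n_k$ be the number of these paths with $\tau_k>k+w$, and let $\widehat u_k$ be the mean of $Y_k$ over them. If $n_k=0$, put $\widehat u_k=0$.

\item \emph{Regression.} Let $\ell_k=\sum_{j=k+1}^{k+2w}|S_j|$. If $\ell_k\le1/M$, call the date \emph{quiet}, and put $\widehat\eta_k\equiv\widehat u_{k+w}$ and $\widehat v_k=0$. Otherwise call it \emph{busy}, and put
\[
\widehat v_k=3\eps+\frac1n\sum_{i=1}^n|Y_k^{(i)}-\bar Y_k|.
\]
Let $h$ be the largest power of $2$ not exceeding $(\eps^2/\widehat v_k)^{1/(2\beta+d)}$. On each cube $I$ of the grid $h\mathbb{Z}^d$ that meets $\A$, let $\widehat\eta_k$ be the least squares polynomial of degree $\lfloor\beta\rfloor$, fitted to the pairs $(X_k^{(i)},Y_k^{(i)})$ with $X_k^{(i)}$ in the concentric cube $3I$. Take zero if the fit is not unique.

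\item \emph{Stopping set.} Put
\[
\widehat C_k=\widehat\eta_k+K_0\bigl(\eps+\widehat v_k^{\,1-\kappa}\eps^{2\kappa}\bigr),\qquad S_k=\{x\in\A:f_k(x)\ge\widehat C_k(x)\}.
\]
\end{enumerate}
The constant $K_0$ depends only on $\A,\beta,H,\lambda$ and is fixed in the proof of Lemma~\ref{LC}. The rule is $\widehat\tau_M=\min\{k\ge1:X_k\in S_k\}$.

\section{Conclusion}
On a convex state space, with bounded payoffs and date-independent constants, we have determined how the best possible bias of a lower estimate depends on the number of exercise dates. The fixed-$L$ exponent survives arbitrarily many dates when $\beta/(\beta+d)\le\alpha\le d/(2\beta)$, and in no other case. We have not found the exact power of $\log M$. Vanishing marginal densities, and the exact rate on disconnected state spaces, also remain open.

\section{Proofs}\label{SP}
The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $M$, $L$ or the date. They depend on $\alpha$ and $B$ only where (BA) is used. We write $P_k\psi(x)=\int p_k(x,y)\psi(y)\,dy$, and $\E[Z;F]$ for $\E[Z\ind_F]$.

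\subsection{Mixing properties}
Since $p_k(x,y)\le\lambda\le\lambda^2\mu_{k+1}(y)$, every nonnegative function $Z$ of $X_{k+1},\dots,X_L$ satisfies
\begin{equation}\label{DOM}
\E[Z\mid X_k=x]\le\lambda^2\E Z.
\end{equation}
Also, $\P(X_j\in S\mid X_k=x)\le\lambda|S|$ for $j>k$. Let $p_{k,j}$ be the transition density from date $k$ to date $j$.

\begin{lem}\label{LM}
There is $\rho\in(0,1)$, depending only on $\A,\beta,H,\lambda$, such that for $1\le k<j\le L$ and all square integrable $\psi$,
\begin{gather}
\Var P_k\psi(X_k)\le\rho^2\Var\psi(X_{k+1}),\label{GAP}\\
|p_{k,j}(x,y)/\mu_j(y)-1|\le K\rho^{j-k}.\label{PSI}
\end{gather}
\end{lem}
\begin{proof}
The Taylor polynomials of $p_k(\cdot,y)$ are uniformly bounded on $\A$, and hence so are their coefficients. Thus $|p_k(x,y)-p_k(x',y)|\le K\|x-x'\|^{\min(\beta,1)}$. So there is $r_0>0$ such that $\int\min\{p_k(x,y),p_k(x',y)\}\,dy\ge1/2$ whenever $\|x-x'\|\le r_0$.

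Put $g=P_k\psi$ and $\sigma^2(x)=\Var[\psi(X_{k+1})\mid X_k=x]$. Integrate the inequality
\[
(g(x)-g(x'))^2\le2(\psi(y)-g(x))^2+2(\psi(y)-g(x'))^2
\]
against this minimum. This gives
\[
(g(x)-g(x'))^2\le4\sigma^2(x)+4\sigma^2(x'),\qquad\|x-x'\|\le r_0.
\]
Cut $\A$ by a fixed grid into finitely many pieces of positive volume and diameter at most $r_0/2$. Any two pieces are joined by a chain of touching pieces. Apply the last bound along such a chain, at independent uniform points of its pieces, and average. We obtain $\iint(g(x)-g(x'))^2\,dx\,dx'\le K\int\sigma^2$. As $1/\lambda\le\mu_k\le\lambda$, it follows that $\Var g(X_k)\le K\E\sigma^2(X_k)$. Now \eqref{GAP} follows from
\[
\Var\psi(X_{k+1})=\Var g(X_k)+\E\sigma^2(X_k).
\]

For $j=k+1$, the bound \eqref{PSI} is immediate. For $j\ge k+2$, the difference $p_{k,j}(x,y)-\mu_j(y)$ is the covariance of $p_k(x,X_{k+1})/\mu_{k+1}(X_{k+1})$ and $p_{j-1}(X_{j-1},y)$. By \eqref{GAP}, its absolute value is at most $\lambda^3\rho^{j-k-2}$.
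\end{proof}

The next lemma gives a similar property for the chain killed on arbitrary sets. Tracking areas in this way is a device from the theory of filter stability; see \citet{AZ}.

\begin{lem}\label{LF}
Let $1\le k<k+w\le L$, and let $F=\{X_j\notin S_j\text{ for }k<j\le k+w\}$ have positive probability. Let $\zeta$ and $\psi$ be bounded, and put $u=\E[\psi(X_{k+w})\mid F]$. Then
\[
\bigl|\E[\zeta(X_k)(\psi(X_{k+w})-u);F]\bigr|\le\frac{\rho^w\|\zeta\|_\infty}{\P(F)}\sqrt{\Var\psi(X_{k+w})}.
\]
\end{lem}
\begin{proof}
For two vectors in a Hilbert space, let $\operatorname{ar}(\psi_1,\psi_2)$ be the area of the parallelogram that they span. Contractions do not increase areas. The contraction $P_j:L^2(\mu_{j+1})\to L^2(\mu_j)$ multiplies areas by at most $\rho$. Indeed, every plane has an orthonormal basis in which one vector has mean zero, and \eqref{GAP} applies to that vector.

Let $Q_j\psi=P_j(\ind_{\A\setminus S_{j+1}}\psi)$ and $Q=Q_k\cdots Q_{k+w-1}$. Then
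\[
\operatorname{ar}(Q1,Q\psi)\le\rho^w\operatorname{ar}(1,\psi)=\rho^w\sqrt{\Var\psi(X_{k+w})}.
\]
With scalar products in $L^2(\mu_k)$,
\[
\P(F)\,\E[\zeta(X_k)(\psi(X_{k+w})-u);F]=\langle1,Q1\rangle\langle\zeta,Q\psi\rangle-\langle1,Q\psi\rangle\langle\zeta,Q1\rangle.
\]
By the Cauchy--Schwarz inequality in the exterior square, this determinant is at most $\operatorname{ar}(1,\zeta)\operatorname{ar}(Q1,Q\psi)$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{TU}}
We may assume that $M$ is large. In this subsection $\P$ and $\E$ refer to a new path, with the training sample held fixed. The symbols $\mathbb{P}$ and $\mathbb{E}$ refer to the training sample. Define $W_L=0$ and
\begin{gather*}
W_k(x)=\E[f_{\tau_k}(X_{\tau_k})\mid X_k=x],\qquad U_k=f_k\ind_{S_k}+W_k\ind_{\A\setminus S_k},\\
\eta_k(x)=\E[Y_k\mid X_k=x],\qquad v_k=\E|Y_k-\E Y_k|,\qquad s_k=\P(\tau_k>k+w).
\end{gather*}
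Thus $W_k=P_kU_{k+1}$ is the continuation value of our rule. Put $s_k=0$ for $k\ge L$.

If $s_k>\eps$, let
\begin{gather*}
u_k=\E[f_{\tau_k}(X_{\tau_k})\mid\tau_k>k+w],\qquad q_k=\P(\tau_k\le k+2w\mid\tau_k>k+w),\\
\xi_k=\widehat u_k-\E[Y_k\mid\tau_k>k+w].
\end{gather*}
If $s_k\le\eps$, let $u_k=\widehat u_k$, $q_k=1$ and $\xi_k=0$. In both cases put $e_k=\widehat u_k-u_k$. For $k<L$ we have
\begin{equation}\label{QQ}
q_k\le2\lambda\ell_k,\qquad 1-q_k\le\lambda^2s_{k+w}.
\end{equation}
The first bound is a union bound over the window; when $s_k\le\eps$, it follows from $1/2\le1-s_k\le\lambda\ell_k$. The second follows from \eqref{DOM}.

Let $\gamma=1/(4\lambda^2)$. Call date $k$ \emph{sparse} if $s_k>\eps$ and $n_k<\gamma n$. Put $\widetilde\xi_k=0$ at sparse dates and $\widetilde\xi_k=\xi_k$ at all others. Define
\[
z_k=(1-q_k)z_{k+w}+\widetilde\xi_k\quad(k<L),\qquad z_k=0\quad(k\ge L).
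\]
Finally, call date $k<L$ \emph{admissible} if $\sum_{j>k}|S_j|\le M$. The admissible dates form an interval ending at $L-1$, and
\begin{equation}\label{ADM}
\sum_{k\text{ admissible}}\ell_k\le2wM.
\end{equation}
This bound replaces a union bound over all $L$ dates.

\begin{lem}\label{LG}
With probability at least $1-e^{-cw}$, the following hold at every admissible date $k$.
\begin{description}
\item[(G1)] If $k$ is sparse, then $s_k\le2\gamma$ and $s_k|\xi_k|\le\eps$.
\item[(G2)] If $k$ is busy, then $\widehat v_k\le v_k+5\eps$ and $\|\widehat\eta_k-\eta_k\|_\infty\le K\widehat v_k^{\,1-\kappa}\eps^{2\kappa}$.
\item[(G3)] $|z_k|\le5\eps$.
\end{description}
The constants do not depend on $K_0$.
\end{lem}
\begin{proof}
\emph{Dependence between dates.} Let $\G_{k+1}$ be generated by the data used at dates after $k$. The function $Y_k$, the numbers $s_k,q_k,\ell_k,z_{k+w}$, and the admissibility of $k$ are all $\G_{k+1}$-measurable. The group of date $k$ enters $\G_{k+1}$ only through its coordinates from $k+3w$ on. If it does not enter at all, the data of date $k$ are independent of $\G_{k+1}$. Otherwise, by the Markov property, their conditional law has density
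\[
\prod_{i=1}^n\frac{p_{k+2w,k+3w}(X^{(i)}_{k+2w},X^{(i)}_{k+3w})}{\mu_{k+3w}(X^{(i)}_{k+3w})}
\]
with respect to their unconditional law. By \eqref{PSI} and the choice of $w$, this density lies in $[1-1/M,1+1/M]$.

Let $\mathbb{P}^\circ$ and $\mathbb{E}^\circ$ refer to the unconditional law of these data, with all $\G_{k+1}$-measurable quantities frozen. We show that (G1) and (G2) fail at date $k$ with $\mathbb{P}^\circ$-probability at most $\ell_ke^{-cw}$. By \eqref{ADM}, they then fail at some admissible date with probability at most $4wMe^{-cw}$. Powers of $M$ can be absorbed into $e^{-cw}$, since $w\ge\log^2M$. In particular, at a busy date it suffices to prove the bound $e^{-cw}$.

\emph{Proof of (G1).} A quiet date can be sparse only if more than $n/2$ paths stop within the window. This has probability at most $2^n(\lambda\ell_k)^{n/2}\le\ell_ke^{-cw}$.

At a busy date with $s_k>\eps$, we have $n_k\ge ns_k/2$ except with probability $e^{-n\eps/8}\le e^{-w/8}$. On this event, sparseness implies $s_k\le2\gamma$. Given $n_k$, Hoeffding's inequality bounds the probability of $|\xi_k|>\eps/s_k$ by $2\exp(-2n_k\eps^2/s_k^2)\le2e^{-w}$.

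\emph{Proof of (G2).} Apply Hoeffding's inequality to $Y_k$ and to $|Y_k-\E Y_k|$. Except with probability $4e^{-2w}$,
\begin{equation}\label{VV}
v_k+\eps\le\widehat v_k\le v_k+5\eps.
\end{equation}
We have $\eta_k-\E Y_k=P_k\psi$, where $\psi(y)=\E[Y_k-\E Y_k\mid X_{k+1}=y]$ and $\int|\psi|\le\lambda v_k$. So, by (AX1), on each set $\A\cap3I$ the function $\eta_k$ is within $Kv_kh^\beta$ of a polynomial of degree $\lfloor\beta\rfloor$. By \eqref{DOM}, $\Var(Y_k\mid X_k)\le\lambda^2v_k$.

Fix a possible value of $h$ and a cube $I$. There are at most $Kn$ such pairs, and $nh^d\ge w$ for each of them. Let $Z(x)$ be the vector of monomials of degree at most $\lfloor\beta\rfloor$ in $(x-x_I)/h$, multiplied by $\ind_{3I}(x)$, where $x_I$ is the center of $I$. Put
\[
\Gamma=\frac1{nh^d}\sum_{i=1}^nZ(X_k^{(i)})Z(X_k^{(i)})^\top.
\]
By convexity, $\A\cap3I$ contains a ball of radius $ch$. Hence, by (AX2), the eigenvalues of $\mathbb{E}^\circ\Gamma$ lie in $[c,K]$. Bernstein's inequality shows that, except with probability $Ke^{-cw}$, the same holds for $\Gamma$ with other constants, and
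\[
\Bigl\|\frac1{nh^d}\sum_{i=1}^nZ(X_k^{(i)})\bigl(Y_k^{(i)}-\eta_k(X_k^{(i)})\bigr)\Bigr\|\le K\bigl(\eps\sqrt{v_kh^{-d}}+\eps^2h^{-d}\bigr).
\]
The least squares fit reproduces polynomials. Therefore, simultaneously for all pairs $(h,I)$, its error on $\A\cap I$ is at most
\[
K\bigl(v_kh^\beta+\eps\sqrt{v_kh^{-d}}+\eps^2h^{-d}\bigr).
\]
For the selected $h$, the quantity $\eps^2h^{-d}$ is of order $\widehat v_kh^{2\beta}$. By \eqref{VV}, the error is thus at most $K\widehat v_kh^\beta\le K\widehat v_k^{\,1-\kappa}\eps^{2\kappa}$.

\emph{Proof of (G3).} Let $\theta=\pm\gamma n\eps$. Suppose that $s_k>\eps$. Under $\mathbb{P}^\circ$, given $n_k\ge\gamma n$, the variable $\xi_k$ is a mean of $n_k$ independent centered variables bounded by one. On $\{\tau_k>k+w\}$, the response $Y_k$ equals the constant $\widehat u_{k+w}$ with probability at least $1-q_k$. So these variables have variance at most $q_k$ and mean absolute value at most $2q_k$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
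\[
\mathbb{E}^\circ\widetilde\xi_k=0,\qquad\mathbb{E}^\circ|\widetilde\xi_k|\le2q_k,\qquad\mathbb{E}^\circ e^{\theta\widetilde\xi_k}\le e^{|\theta|\eps q_k}.
\]
These relations are trivial if $s_k\le\eps$.

Write $e^x=1+x+(e^x-1-x)$, where the last term is nonnegative. The bound on the conditional density, together with $1/M\le\eps$, gives
\[
\mathbb{E}[e^{\theta\widetilde\xi_k}\mid\G_{k+1}]\le1+\frac{2|\theta|q_k}{M}+2(e^{|\theta|\eps q_k}-1)\le e^{4|\theta|\eps q_k}.
\]
By convexity of the exponential function,
\[
\mathbb{E}[e^{\theta z_k}\mid\G_{k+1}]\le\exp\{(1-q_k)\theta z_{k+w}+4q_k|\theta|\eps\}\le e^{\theta z_{k+w}}+q_ke^{4|\theta|\eps}.
\]
By \eqref{QQ} and \eqref{ADM}, the sum of $q_k$ over the admissible dates is at most $\bar q=4\lambda wM$. Fix a residue class modulo $w$, and let $k$ decrease through its admissible dates. Then
\[
e^{\theta z_k}+e^{4|\theta|\eps}\bigl(\bar q-q_k-q_{k+w}-\cdots\bigr),
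\]
with the sum taken over dates below $L$, is a nonnegative supermartingale. Its initial value is at most $(1+\bar q)e^{4|\theta|\eps}$. By the maximal inequality, $\theta z_k$ ever exceeds $5|\theta|\eps$ with probability at most
\[
(1+\bar q)e^{-|\theta|\eps}=(1+\bar q)e^{-\gamma w}.
\]
It remains to sum over the two signs and the $w$ classes.
\end{proof}

The rest of the argument is deterministic.

\begin{lem}\label{LC}
Let $K_0$ be large enough. On the event of Lemma~\ref{LG} there are numbers $A_k\in[0,K]$ with $\sum_kA_k\le Kw$ such that, for $1\le k<L$,
\begin{equation}\label{CB}
W_k+\eps\le\widehat C_k\le W_k+\delta_k,\qquad\delta_k=K\max\{\eps,A_k^{1-\kappa}\eps^{2\kappa}\}.
\end{equation}
\end{lem}
\begin{proof}
We use backward induction on $k$. Only the left inequality in \eqref{CB} is assumed, at the dates between $k$ and $L$. So the constants do not change from one date to the next.

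\emph{Step 1: summability.} For $j>k$, put $\phi_j=U_j-W_j=\ind_{S_j}(f_j-W_j)$. Then $\phi_L=f_L\ge0$, and $\phi_j\ge\eps\ind_{S_j}$ for $j<L$ by the induction hypothesis. Let $a_j=\E\phi_j(X_j)$. For $j\ge k$, iterating $W_j=P_j(W_{j+1}+\phi_{j+1})$ gives
\[
W_j(x)=\sum_{i>j}\E[\phi_i(X_i)\mid X_j=x],\qquad m_j:=\E W_j(X_j)=\sum_{i>j}a_i\le1.
\]
By \eqref{PSI},
\begin{equation}\label{BB}
\|W_j-m_j\|_\infty\le b_j:=K\sum_{i>j}\rho^{i-j}a_i,\qquad\sum_{j\ge k}b_j\le K.
\end{equation}
Moreover, $a_j\ge\eps|S_j|/\lambda$ for $k<j<L$, so $\sum_{j>k}|S_j|\le1+\lambda/\eps\le M$. Hence $k$ and all later dates are admissible. Put $a_j=b_j=0$ for $j>L$, and
\[
A_k=\sum_{j=k+1}^{k+2w}(a_j+b_j).
\]
Once the induction is complete, \eqref{BB} gives the stated bounds on the $A_k$.

\emph{Step 2: the level.} We claim that
\begin{equation}\label{LEV}
s_j|e_j|\le K\eps,\qquad j>k.
\end{equation}
We may assume that $s_j>\eps$. Let $Y_j^\circ=U_i(X_i)$ with $i=\min(\tau_j,j+2w)$. This is the conditional expectation of $f_{\tau_j}(X_{\tau_j})$ given the path up to date $j+2w$, and
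\begin{equation}\label{YY}
Y_j-Y_j^\circ=\bigl(\widehat u_{j+w}-W_{j+2w}(X_{j+2w})\bigr)\ind\{\tau_j>j+2w\}.
\end{equation}
Consequently,
\[
e_j=\xi_j+(1-q_j)e_{j+w}+r_j,
\]
where
\[
r_j=\E\bigl[(u_{j+w}-W_{j+2w}(X_{j+2w}))\ind\{\tau_j>j+2w\}\bigm|\tau_j>j+w\bigr].
\]
If $s_{j+w}\le\eps$, then $e_{j+w}=0$, and $|r_j|\le\lambda^2\eps$ by \eqref{QQ}. Otherwise apply Lemma~\ref{LF} from date $j+w$, with $\psi=W_{j+2w}$ and
\[
\zeta(y)=\P(\tau_j>j+w\mid X_{j+w}=y)/s_j\le1/\eps.
\]
It gives $|r_j|\le\rho^wb_{j+2w}/\eps^2$.

Let $j_i=j+iw$, let $i^*$ be the first $i$ with $s_{j_i}\le\eps$, and put $\pi_i=\prod_{l<i}(1-q_{j_l})$. Unrolling the recursions for $e_j$ and $z_j$ gives
\[
e_j=z_j+\sum_{i<i^*}\pi_ir_{j_i}+\sum_{i<i^*,\ j_i\text{ sparse}}\pi_i\xi_{j_i}.
\]
The first term is at most $5\eps$ in absolute value, by (G3). The second is at most $\lambda^2\eps+K\rho^w/\eps^2\le K\eps$, by \eqref{BB}.

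For a sparse date $j_i$ with $i\ge1$, \eqref{QQ} and (G1) give
\[
\pi_i\le\lambda^2s_{j_i}\pi_{i-1}\le\pi_{i-1}/2,\qquad\pi_i|\xi_{j_i}|\le\lambda^2\eps\pi_{i-1}\le2\lambda^2\eps(\pi_{i-1}-\pi_i).
\]
These terms therefore sum to at most $2\lambda^2\eps$. If $j$ itself is sparse, then $s_j|\xi_j|\le\eps$ by (G1). This proves \eqref{LEV}.

\emph{Step 3: the regression problem at date $k$.} Identity \eqref{YY} also holds for $j=k$, and $\E[Y_k^\circ\mid X_k]=W_k(X_k)$. We show that
\begin{equation}\label{EW}
\|\eta_k-W_k\|_\infty\le K\eps,\qquad\E|Y_k-Y_k^\circ|\le K\eps+2b_{k+2w}.
\end{equation}
By \eqref{DOM}, $\P(\tau_k>k+2w\mid X_k=x)\le\lambda^2s_{k+w}$. This proves both bounds if $s_{k+w}\le\eps$.

Otherwise write $\widehat u_{k+w}=e_{k+w}+u_{k+w}$ in \eqref{YY}. The part containing $e_{k+w}$ contributes at most $K\eps$ to both quantities, by \eqref{LEV}. For the remaining part of the first quantity, consider the law of $X_{k+w}$ given $X_k=x$, restricted to $\{\tau_k>k+w\}$. Its density $\zeta$ with respect to $\mu_{k+w}$ is at most $\lambda^2$. Lemma~\ref{LF} therefore bounds this part by $\lambda^2\rho^w/\eps\le\eps$. For the second quantity, $u_{k+w}$ is an average of values of $W_{k+2w}$, so it differs from each of them by at most $2b_{k+2w}$. This proves \eqref{EW}.

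Next, the definition of $Y_k^\circ$ and \eqref{BB} give
\[
|Y_k^\circ-m_k|\le\sum_{j=k+1}^{\min(k+2w,L)}\bigl(\phi_j(X_j)+b_j+a_j\bigr).
\]
Hence $\E|Y_k^\circ-m_k|\le2A_k$, and
\begin{equation}\label{VA}
v_k\le2\E|Y_k-m_k|\le K(A_k+\eps).
\end{equation}

\emph{Step 4: conclusion.} At a quiet date, $\|\widehat\eta_k-\eta_k\|_\infty\le\lambda\ell_k\le\eps$. At a busy date (G2) applies. With \eqref{EW}, in both cases
\[
\|\widehat\eta_k-W_k\|_\infty\le K_1\bigl(\eps+\widehat v_k^{\,1-\kappa}\eps^{2\kappa}\bigr),
\]
where $K_1$ does not depend on $K_0$. Take $K_0=K_1+1$. This gives the left inequality in \eqref{CB}. The right inequality follows from $\widehat v_k\le K(A_k+\eps)$, which holds by (G2) and \eqref{VA}, and from $\eps^{1+\kappa}\le\eps$.
\end{proof}

We now bound the bias on the event of Lemma~\ref{LG}. Let $R_k=\sup_x(C_k-W_k)(x)\ge0$ for $k\ge1$, and let $R_0=V_0-\E U_1(X_1)$. Then $R_{L-1}=0$, and $R_0$ is the loss of our rule given the training sample. At a point $x$ there are three cases.
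\begin{itemize}
\item If $x\in S_k$, then $f_k\ge W_k$, so $V_k-U_k=g_k^+\le C_k-W_k$.
\item If $x\notin S_k$ and $g_k\ge0$, then $V_k-U_k=C_k-W_k$.
\item If $x\notin S_k$ and $g_k<0$, then $V_k-U_k=f_k-W_k\le\delta_k$, and also $0<|g_k|\le\delta_k$.
\end{itemize}
Thus, for every $\delta\ge0$,
\[
V_k-U_k\le\max(R_k,\delta)+\delta_k\ind\{\delta_k>\delta\}\ind\{0<|g_k|\le\delta_k\}.
\]
Apply $P_{k-1}$, use \eqref{DOM} and (BA), and iterate in $k$. We get
\[
R_0\le\delta+\lambda^2B\sum_{k=1}^{L-1}\delta_k^{1+\alpha}\ind\{\delta_k>\delta\}.
\]
Put $y_k=A_k^{1-\kappa}\eps^{2\kappa}$, and choose $\delta=K\max(\delta',y)$ with $\delta'\in\{0,\eps\}$ and $y\ge0$, where $K$ is the constant in \eqref{CB}. This yields
\begin{equation}\label{FIN}
R_0\le K\min\{L\eps^{1+\alpha},\eps\}+K\inf_{y\ge0}\Bigl(y+\sum_ky_k^{1+\alpha}\ind\{y_k>y\}\Bigr).
\end{equation}
Since $\eps\le Kw/\sqrt M$, the first term is at most $Kw^{1+\alpha}\Psi_2$.

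For the second term, let $p=\kappa-\alpha(1-\kappa)$, so that $y_k^{1+\alpha}=A_k^{1-p}\eps^{2\kappa(1+\alpha)}$. If $\alpha\ge\alpha_0$, then $p\le0$ and $\sum_kA_k^{1-p}\le Kw$, and we take $y=0$. If $\alpha<\alpha_0$, then $0<p<1$, and
\[
\sum_kA_k^{1-p}\le KwL^p,\qquad\sum_kA_k^{1-p}\ind\{A_k>1/N\}\le KwN^p\quad(N>0).
\]
The first bound is used with $y=0$. The second is used with $y=N^{\kappa-1}\eps^{2\kappa}$ and
\begin{equation}\label{NS}
N=N^*:=M^{\kappa\alpha/(1-\alpha(1-\kappa))}.
\end{equation}
In the notation \eqref{DN}, this value satisfies
\[
(N^*)^pM^{-\kappa(1+\alpha)}=\Delta_{N^*}=M^{-\kappa/(1-\alpha(1-\kappa))}.
\]
In all cases the second term in \eqref{FIN} is at most $Kw^{2+\alpha}\Psi_1$. Outside the event of Lemma~\ref{LG} the loss is at most one, and $e^{-cw}\le KM^{-\kappa(1+\alpha)}\le K\Psi_1$. The theorem follows. \qed

\subsection{Proof of Theorem~\ref{TL}}
We have $V_k-C_k=g_k^-$ and $V_k-f_k=g_k^+$. Optional stopping therefore gives, for every rule $\tau$,
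\begin{equation}\label{ID}
V_0-\E f_\tau(X_\tau)=\E\Bigl[g_\tau^+(X_\tau)+\sum_{k=1}^{\tau-1}g_k^-(X_k)\Bigr].
\end{equation}
The next lemma is Assouad's argument, applied at the first visit to a set of doubtful states.

\begin{lem}\label{LA}
Fix payoffs, an integer $N<L$, disjoint sets $D,J\subset\A$, and $\delta>0$. Let $\P_\sigma$ be laws indexed by finite sign vectors $\sigma$. Assign measurably to each $k\le N$ and $x\in D$ a coordinate $\iota(k,x)$ of $\sigma$. Suppose that for all $\sigma$ and $1\le k\le N$:
\begin{itemize}
\item[(i)] $g_k\ge\delta$ outside $D\cup J$, and $|g_k|\ge\delta$ on $D$;
\item[(ii)] for $x\in D$, reversing coordinate $\iota(k,x)$ reverses the sign of $g_k(x)$ and preserves the law of $(X_1,\dots,X_k)$;
\item[(iii)] reversing one coordinate changes the law of the training sample by at most $K$ in Kullback--Leibler divergence.
\end{itemize}
Let $T$ be the first date $k\ge1$ with $X_k\in D\cup J$. Then every rule has, under some $\P_\sigma$, bias at least
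\[
\tfrac14e^{-K}\delta\,\min_\sigma\P_\sigma(T\le N,\ X_T\in D).
\]
\end{lem}
\begin{proof}
On the event $\{T\le N,X_T\in D\}$, say that $\tau$ errs if $\tau\le T$ and $g_T(X_T)>0$, or if $\tau>T$ and $g_T(X_T)<0$. By (i), an error makes the integrand in \eqref{ID} at least $\delta$. This includes the case $\tau<T$.

Fix $k$ and $i$, and pair each $\sigma$ with the vector obtained by reversing coordinate $i$. Consider the event $\{T=k,\ X_k\in D,\ \iota(k,X_k)=i\}$. On this event, given $(X_1,\dots,X_k)$, the decision whether $\tau\le k$ is a test between the two laws, based on the training sample. By (ii), (iii) and \eqref{BH}, its two error probabilities sum to at least $e^{-K}/2$. Integrate over the common law of $(X_1,\dots,X_k)$, average over $\sigma$, and sum over $k$ and $i$.
\end{proof}

In the constructions below, at each date $g_k$ takes no value with $0<|g_k|<1/8$ outside $D$. On $D$ we have either $|g_k|\ge1/8$ or $|g_k|\ge\delta$, and $\P_\sigma(X_k\in D)\le\delta^\alpha$. These facts imply (BA) for $B\ge8^\alpha$.

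\paragraph{The term $\Psi_2$}
Let $N=L-1$ and $\Delta=1/(4\sqrt M)$. Take $G\subset\A$ with $|G|=1/2$, and $D\subset\A$ with
\[
|D|=\omega=\min\{(\Delta/2)^\alpha,1/(2N)\}.
\]
Put $J=\emptyset$, $f_L=\ind_G$, and $f_k=\frac12\ind_D$ for $k\le N$. For $\sigma=\pm1$, let the $X_k$ be independent and uniform, except that $X_L$ has density $1+2\sigma\Delta$ on $G$ and $1-2\sigma\Delta$ elsewhere. Conditions (AX1) and (AX2) hold, and for $k\le N$,
\[
C_k=\tfrac12+\Delta\quad(\sigma=1),\qquad C_k=\tfrac12-\Delta(1-\omega)^{N-k}\quad(\sigma=-1).
\]
Thus $\sigma g_k\ge\Delta/2$ on $D$, and $g_k\ge1/4$ elsewhere. The divergence between the two laws of the training sample is at most $32M\Delta^2=2$. Also, $\P_\sigma(T\le N)\ge N\omega/2$. Lemma~\ref{LA} with $\delta=\Delta/2$ gives a bias of at least $c\Delta N\omega\ge c\Psi_2$.

\paragraph{A family with $N$ uncertain dates}
We describe this family in a form that also serves for Proposition~\ref{PD}. Split $\A$ into sets $J$ and $O$ with $|O|\ge1/2$. Let $Q\subset O$ be a cube, divided into cubes of side $h$ with centers $x_i$. Let $\bar\theta:\A\to[0,1]$ be equal to a constant $a\le1/8$ on $Q$.

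Fix a smooth odd function $\varphi$, supported in the interior of $[-1/2,1/2]^d$, with $|\varphi|\le1$ and with $\varphi=1$ on some ball. For $0<\Delta\le a/2$ and signs $\sigma=(\sigma_{k,i})$, put
\[
\theta_k(x)=\bar\theta(x)+\Delta\sum_i\sigma_{k,i}\,\varphi\Bigl(\frac{x-x_i}{h}\Bigr),\qquad1\le k\le N.
\]
Let $X_1$ be uniform on $\A$. Given $X_k=x$ with $k\le N$, let $X_{k+1}$ be uniform on $J$ with probability $\theta_k(x)$, and uniform on $O$ otherwise. After date $N+1$, let the states be independent and uniform.

In each small cube choose a set, symmetric about $x_i$, on which $|\varphi((x-x_i)/h)|=1$. Let $D$ be the union of these sets. Its volume $\omega$ can be any number in $(0,c|Q|]$. We require
\begin{equation}\label{REQ}
\bar a:=\frac1{|O|}\int_O\bar\theta\le\frac1{8N},\qquad\omega\le\min\Bigl\{\frac1{8N},\Bigl(\frac\Delta4\Bigr)^\alpha\Bigr\}.
\end{equation}
Define numbers $\bar V_k$ by $\bar V_{N+1}=1/2$ and
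\[
\bar V_k=\bar V_{k+1}+(1-\bar V_{k+1})\Bigl(\bar a+\frac{\Delta\omega}{2|O|}\Bigr).
\]
By \eqref{REQ}, they lie in $[1/2,3/4]$. The payoffs are as follows.
\begin{itemize}
\item For $k\le N$, $f_k$ equals $1$ on $J$, equals $a+(1-a)\bar V_{k+1}$ on $D$, and vanishes elsewhere.
\item $f_{N+1}$ equals $1$ on $J$ and $1/2$ on $O$.
\item $f_k=0$ for $k>N+1$.
\end{itemize}

We claim that, for every $\sigma$, the average of $V_k$ over $O$ is $\bar V_k$. This is clear for $k=N+1$. If it holds at $k+1$, then, since $V_{k+1}=1$ on $J$,
\[
C_k=\bar V_{k+1}+(1-\bar V_{k+1})\theta_k.
\]
On $D$ we therefore have $g_k=\pm\Delta(1-\bar V_{k+1})$, each sign occurring on half of $D$. On $O\setminus D$ we have $g_k\ge1/2$. The bumps integrate to zero, so averaging $V_k=C_k+g_k^-$ over $O$ gives $\bar V_k$, as claimed.

Conditions (i) and (ii) of Lemma~\ref{LA} now hold with $\delta=\Delta/4$, where $\iota(k,x)=(k,i)$ for $x$ in the $i$th small cube. In both uses of this family we shall have $\mu_k\le1$. Reversing $\sigma_{k,i}$ changes one Bernoulli probability on one small cube. By the chain rule and the $\chi^2$ bound, the divergence in (iii) is at most
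\begin{equation}\label{KL}
16Mh^d\Delta^2/a.
\end{equation}
We also have $\P_\sigma(X_k\in D\mid T\ge k)\ge\omega/2$ for $k\le N$. So, if \eqref{KL} is bounded and $\P_\sigma(T>N)\ge1/4$ for all $\sigma$, every rule has, under some $\P_\sigma$,
\begin{equation}\label{LOW}
\text{bias}\ \ge c\,\Delta N\omega.
\end{equation}

\paragraph{The term $\Psi_1$}
Let $1\le N\le\min(L-1,M)$. Fix a cube $Q\subset\A$ with $|Q|\le1/2$. Take $a=1/(8N)$ and $\bar\theta\equiv a$, and choose $J\subset\A\setminus Q$ with $|J|=a$. Divide each side of $Q$ into $\lceil(M/N)^{1/(2\beta+d)}\rceil$ equal parts, and put
\[
\Delta=c_1ah^\beta,\qquad\omega=c_2\min\{\Delta^\alpha,1/N\},
\]
with small constants $c_1$ and $c_2$. Then \eqref{REQ} holds, $\Delta$ is of order $\Delta_N$, and \eqref{KL} is bounded.

The transition density equals $\theta_k(x)/a$ on $J$ and $(1-\theta_k(x))/(1-a)$ on $O$. It is at most $2$. It belongs to $\Sigma(\beta,H)$ if $c_1$ is small, because the bumps have disjoint supports and height at most $c_1h^\beta$. Every $X_k$ is uniform. Hence (AX2) holds, and $\P_\sigma(T>N)\ge1-N(a+\omega)\ge3/4$.

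On $J$ we have $|g_k|=(1-a)(1-\bar V_{k+1})\ge1/8$ for $k\le N$. At later dates $g_k$ is zero or at most $-1/2$. So (BA) holds, and \eqref{LOW} gives
\[
\mathcal{R}(M,L)\ge c\min\{N\Delta_N^{1+\alpha},\Delta_N\}.
\]
If $\alpha\ge\alpha_0$, take $N=1$. If $\alpha<\alpha_0$, the number $N^*$ in \eqref{NS} lies in $[1,M]$, and $N\Delta_N^\alpha\le1$ for $N\le N^*$. Take for $N$ the integer part of $\min(L-1,N^*)$. In both cases we obtain $\mathcal{R}(M,L)\ge c\Psi_1$. Together with the bound for $\Psi_2$, this proves the theorem. \qed

\subsection{Proof of Proposition~\ref{PD}}
We use the same family, with $O=[0,1]^d$ and with $J$ the other component of $\A$. Put
\begin{gather*}
N=\lceil M^{\kappa'}\rceil\le M,\qquad r=\tfrac12N^{-1/(\beta+d)},\qquad a=r^\beta/8,\\
h=r/\lceil rN^{1/\beta}\rceil,\qquad\Delta=h^\beta/16,\qquad\omega=c_2\Delta.
\end{gather*}
Let $Q$ be the cube of side $r$ with the same center $x_*$ as $O$. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. Put $\bar\theta=1$ on $J$, and $\bar\theta(x)=a\chi((x-x_*)/r)$ on $O$.

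Then $\Delta\le a/2$, the number $\Delta$ is of order $1/N$, and $\bar a\le a(2r)^d\le1/(8N)$. For small $c_2$, \eqref{REQ} holds and $\omega\le c|Q|$. The transition densities are at most one. They belong to $\Sigma(\beta,H)$ for large $H$, since $a\le r^\beta$, $\Delta\le h^\beta$, and the two components are at distance one.

Up to date $N+1$ the set $J$ is absorbing, $X_k$ is uniform within each component, and
\[
\tfrac12\ge\P_\sigma(X_k\in O)=\tfrac12(1-\bar a)^{k-1}\ge\tfrac7{16}.
\]
Hence $1/4\le\mu_k\le1$, and $\P_\sigma(T>N)\ge7/16-N\omega\ge1/4$. On $J$ we have $g_k=0$ for $k\le N$, so (BA) holds as before. The divergence \eqref{KL} is at most
\[
KMN^{-d/\beta-2+\beta/(\beta+d)}=KMN^{-1/\kappa'}\le K.
\]
Since $N\omega\ge c$, the bound \eqref{LOW} gives a bias of at least $c\Delta\ge cM^{-\kappa'}$. \qed

\section{Appendix}
\subsection{Standard inequalities}
Besides the inequalities of Hoeffding and Chernoff, we used the following facts.

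Let $Z_1,\dots,Z_n$ be independent and centered, with $|Z_i|\le b$ and $\sum_i\Var Z_i\le v$. Bernstein's inequality gives, for $x>0$,
\[
\P\Bigl(\Bigl|\sum_iZ_i\Bigr|>\sqrt{2vx}+bx\Bigr)\le2e^{-x}.
\]
A nonnegative supermartingale with initial value $z$ ever reaches the level $x>0$ with probability at most $z/x$. Finally, for probability measures $\P_0,\P_1$ and any event $F$, the Bretagnolle--Huber inequality \citep[Lemma~2.6]{Ts} states that
\begin{equation}\label{BH}
\P_0(F)+\P_1(F^c)\ge\tfrac12\exp\{-\operatorname{KL}(\P_0,\P_1)\}.
\end{equation}

\begin{thebibliography}{99}

\bibitem[Atar and Zeitouni(1997)]{AZ} R. Atar and O. Zeitouni (1997). Lyapunov exponents for finite state nonlinear filtering. \textit{SIAM J. Control Optim.}, \textbf{35}, 36--55.

\bibitem[Audibert and Tsybakov(2007)]{AT} J.-Y. Audibert and A. Tsybakov (2007). Fast learning rates for plug-in classifiers. \textit{Ann. Statist.}, \textbf{35}, 608--633.

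\bibitem[Bagnell et al.(2003)]{BKNS} J. A. Bagnell, S. Kakade, A. Ng and J. Schneider (2003). Policy search by dynamic programming. \textit{Advances in Neural Information Processing Systems}, \textbf{16}.

\bibitem[Belomestny(2009)]{Bel} D. Belomestny (2009). Pricing Bermudan options using nonparametric regression: optimal rates of convergence for lower estimates. arXiv:0907.5599. Journal version: \textit{Finance Stoch.}, \textbf{15} (2011), 655--683.

\bibitem[Belomestny et al.(2020)]{BKS} D. Belomestny, M. Kaledin and J. Schoenmakers (2020). Semitractability of optimal stopping problems via a weighted stochastic mesh algorithm. \textit{Math. Finance}, \textbf{30}, 1591--1616.

\bibitem[Carriere(1996)]{Car} J. Carriere (1996). Valuation of the early-exercise price for options using simulations and nonparametric regression. \textit{Insurance Math. Econom.}, \textbf{19}, 19--30.

\bibitem[Christensen et al.(2023)]{CDS} S. Christensen, N. Dexheimer and C. Strauch (2023). Data-driven optimal stopping: a pure exploration analysis. arXiv:2312.05880.

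\bibitem[Egloff(2005)]{Eg} D. Egloff (2005). Monte Carlo algorithms for optimal stopping and statistical learning. \textit{Ann. Appl. Probab.}, \textbf{15}, 1396--1432.

\bibitem[Farahmand(2011)]{Far} A. Farahmand (2011). Action-gap phenomenon in reinforcement learning. \textit{Advances in Neural Information Processing Systems}, \textbf{24}.

\bibitem[Hu et al.(2021)]{HKU} Y. Hu, N. Kallus and M. Uehara (2021). Fast rates for the regret of offline reinforcement learning. \textit{Conference on Learning Theory}.

\bibitem[Jin et al.(2024)]{JKMS} B. Jin, T. Kesselheim, W. Ma and S. Singla (2024). Sample complexity of posted pricing for a single item. \textit{Advances in Neural Information Processing Systems}, \textbf{37}.

\bibitem[Kaplan and Meier(1958)]{KM} E. Kaplan and P. Meier (1958). Nonparametric estimation from incomplete observations. \textit{J. Amer. Statist. Assoc.}, \textbf{53}, 457--481.

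\bibitem[Li et al.(2021)]{LWY} Y. Li, R. Wang and L. F. Yang (2021). Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633.

\bibitem[Longstaff and Schwartz(2001)]{LS} F. Longstaff and E. Schwartz (2001). Valuing American options by simulation: a simple least-squares approach. \textit{Rev. Financ. Stud.}, \textbf{14}, 113--147.

\bibitem[Mammen and Tsybakov(1999)]{MT} E. Mammen and A. Tsybakov (1999). Smooth discrimination analysis. \textit{Ann. Statist.}, \textbf{27}, 1808--1829.

\bibitem[Russo et al.(2021)]{RZZ} D. Russo, A. Zeevi and T. Zhang (2021). Learning to stop with surprisingly few samples. arXiv:2102.10025.

\bibitem[Tsitsiklis and Van Roy(2001)]{TV} J. Tsitsiklis and B. Van Roy (2001). Regression methods for pricing complex American-style options. \textit{IEEE Trans. Neural Netw.}, \textbf{12}, 694--703.

\bibitem[Tsybakov(2009)]{Ts} A. Tsybakov (2009). \textsl{Introduction to Nonparametric Estimation}. Springer.

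\bibitem[Wang et al.(2026)]{WBG} S. Wang, J. Blanchet and P. Glynn (2026). Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361.

\end{thebibliography}
\end{document}
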